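# Computing Optimal Nash Equilibria to High Accuracy in Many-Player Games: A Tight Exponent under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplayer game can have a huge number of Nash Equilibria (NEs), and applications often need one that maximizes an objective such as social welfare. We study the time this selection takes in a normal-form game $G$ with $n$ players, $m$ actions per player, and payoffs in $[0,1]$. Since equilibria may be irrational, we ask for an $\varepsilon$-optimal NE: a profile whose regrets are at most $\varepsilon$ and whose objective value is at most $\varepsilon$ below that of the best exact NE. We give a randomized algorithm called **STH**, which combines **S**mall correlation plans, a random **T**ilt, and a **H**omotopy. On every game, including degenerate ones, it uses polynomial space and time

$$(8r)^{n(m-1)}\,\mathrm{poly}(|G|,\log(1/\varepsilon)),\qquad r=\min\{n,\ O(\log(nm/\varepsilon))\}.$$

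We also prove a matching lower bound under the randomized Strong Exponential Time Hypothesis (SETH). For fixed $m$, and an accuracy $\varepsilon(n)$ between $2^{-\mathrm{poly}(n)}$ and $n^{-3}$ that meets a mild regularity condition, the complexity is

$$\min\{n,\log(1/\varepsilon)\}^{(1\pm o(1))\,n(m-1)}.$$

## 1 Introduction

The Nash Equilibrium (NE) [22] is the standard description of stable behavior among independent agents. It rarely gives a single answer: a game with $n$ players and two actions each can have about $n!/e$ isolated equilibria [20]. A designer who cares about welfare, or a team that wants to hold down an adversary's utility, must therefore optimize over the equilibria.

This optimization is NP-hard already for two players [11, 7]. With more players it is also nonlinear, because expected payoffs involve products of many strategies. Zhang, An, and Subrahmanian [26] represent these products by correlation plans of subsets of players and solve a mixed-integer bilinear program. Their algorithm, CRM, is much faster in experiments than enumerating equilibria. However, the time bound they give is exponential in $m^{n-1}$, and they leave approximate equilibria for future work. General algebraic methods take time $n^{O(nm)}$ with an unspecified constant in the exponent [23, 18]. This leaves a basic question: how much time does the problem need, and how does that time depend on the accuracy?

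We answer this question for many-player games at high accuracy, assuming randomized SETH. Our algorithm, **STH**, is unconditional. It finds an $\varepsilon$-optimal NE of any game in randomized time $(8r)^{n(m-1)}\mathrm{poly}(|G|,\log(1/\varepsilon))$, where $r=\min\{n,O(\log(nm/\varepsilon))\}$ (Theorem 4). The exponent $n(m-1)$ is exactly the dimension of the space of strategy profiles.

Under randomized SETH, this exponent cannot be lowered by any constant fraction when $m$ is fixed and $\varepsilon$ follows a regular schedule between $2^{-\mathrm{poly}(n)}$ and $n^{-3}$ (Theorem 6). For two actions and $\varepsilon=2^{-n}$, for example, time $n!\cdot\mathrm{poly}(|G|)$ suffices and time $(n!)^{1-\delta}$ does not, for any $\delta>0$. In that case, optimizing over equilibria costs essentially the worst-case number of isolated equilibria. A related lower bound holds for a large fixed number of players and growing $m$.

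## 2 Preliminaries

We follow the notation of [26]. A game $G=(N,A,u)$ has players $N=\{1,\dots,n\}$, action sets $A_i$ of size $m$, joint actions $A=\times_i A_i$, and rational payoffs $u_i:A\to[0,1]$, with $n,m\ge2$. The set of mixed profiles is $X=\times_i\Delta(A_i)$. The **correlation plan** that a profile $x$ induces on $N'\subseteq N$ is $x_{N'}(a_{N'})=\prod_{i\in N'}x_i(a_i)$.

We extend every table $f:A\to\mathbb R$ multilinearly to vectors $x_i\in\mathbb C^{A_i}$:

$$f(x)=\sum_{a\in A}f(a)\prod_{i\in N}x_i(a_i).$$

A profile $x\in X$ is an $\varepsilon$-NE if $u_i(a_i,x_{-i})-u_i(x)\le\varepsilon$ for all $i$ and $a_i$. An NE is a $0$-NE.

The objective is a rational table $g:A\to[0,1]$. After scaling, this covers social welfare, the utility of a player or team, and linear functions of the strategies. Let $\mathrm{OPT}$ be the maximum of $g(x)$ over exact NEs. Let $|G|\ge m^n$ be the bit length of the game and the objective.

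**Definition 1.** *An **$\varepsilon$-optimal NE** is an $\varepsilon$-NE $x$ with $g(x)\ge \mathrm{OPT}-\varepsilon$.*

We take $\varepsilon=2^{-b}$ for an integer $b\ge1$. We write $\log$ for the base-2 logarithm and $\|\cdot\|$ for the maximum norm or its induced operator norm. Time is measured in bit operations. A randomized algorithm for a problem must succeed with probability at least $2/3$. Random real numbers are drawn digit by digit, and only polynomially many digits of each are read.

**Randomized SETH** [15] states that for every $\delta>0$ there is $k$ such that no randomized algorithm decides $k$-SAT on $V$ variables in time $2^{(1-\delta)V}\mathrm{poly}(V)$. By the sparsification lemma [16], it is equivalent to the same statement for formulas in which each variable occurs in at most $\Delta$ clauses, where $k$ and $\Delta$ depend only on $\delta$. We call these $(k,\Delta)$-formulas.

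## 3 Computing Optimal Nash Equilibria

For a target $\tau\in[0,1]$, consider the following $q=nm+1$ functions, which we call $f_1,\dots,f_q$:

$$u_i(a_i,x_{-i})-u_i(x)\quad(i\in N,\ a_i\in A_i),\qquad \tau-g(x). \tag{1}$$

Each is the extension of a table with entries in $[-1,1]$. They are simultaneously nonpositive somewhere on $X$ exactly when $\tau\le\mathrm{OPT}$.

There are three obstacles to solving this system quickly. Its degree is $n$ at every accuracy, its solutions may be degenerate, and the known symbolic solvers cost at least the square of the Bézout number. Sections 3.1–3.3 remove these obstacles in turn, and Section 3.4 combines them. All proofs are in Appendix A.

### 3.1 Small Correlation Plans

We first replace the correlation plans of large sets of players by those of at most $r$ players. Call $y\in X$ a **center** if all its probabilities are multiples of $1/9$. There are at most $m^{9n}$ centers, which is polynomial in $|G|$.

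**Definition 2.** *The **expansion of order $r$** of a table $f$ around a center $y$ is*

$$f^y(x)=\sum_{N'\subseteq N,\ |N'|\le r} f\big((x_i-y_i)_{i\in N'},\,(y_i)_{i\notin N'}\big). \tag{2}$$

This polynomial has degree at most $r$. It is affine in the correlation plans of at most $r$ players, and it equals $f$ when $r=n$.

**Example 1.** *For $n=3$ and $r=1$,*

$$f^y(x)=f(x_1,y_2,y_3)+f(y_1,x_2,y_3)+f(y_1,y_2,x_3)-2f(y).$$

A given expansion can be very inaccurate on much of $X$. However, near every profile some expansion is accurate.

**Theorem 1.** *Let $f_1,\dots,f_q:A\to[-1,1]$, $x^*\in X$, and $r\ge1$. There is a center $y$ such that $|f_j(x)-f_j^y(x)|\le 3q\,2^{-r}$ for all $j$ and all $x\in X$ with $\|x-x^*\|\le 1/(2nm)$.*

### 3.2 A Random Tilt

Next we reduce Eq.(1) to finding well-conditioned roots of square systems. Set

$$\eta=\frac{\varepsilon^2}{32n},\qquad \gamma=\frac{\eta}{512(nm)^3},\qquad r=\min\Big\{n,\Big\lceil\log\frac{18q^2}{\gamma}\Big\rceil\Big\},\qquad \kappa=\Big\lceil\log\frac{8\,m^{9n}2^{nm+q}}{\eta^{nm}}\Big\rceil. \tag{3}$$

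Draw a **tilt** $c$ uniformly from $[0,\eta]^{nm}$, and consider

$$\Psi(x)=\sum_{j=1}^q\max\{f_j(x),0\}^2-c\cdot x.$$

The tilt usually confines all near-minimizers of $\Psi$ to one small neighborhood. On that neighborhood, Theorem 1 lets us replace each $f_j$ by $f_j^y$. The resulting function has a local minimizer there, though its global minimizer may be spurious. We therefore list its critical points and test each one in the original game.

A **triple** $(y,S,T)$ consists of a center $y$, nonempty supports $S_i\subseteq A_i$, and a set $T\subseteq\{1,\dots,q\}$. Let $a_i^0$ be the first action of $S_i$. The probabilities of the other actions in the supports form a vector $\xi\in\mathbb R^k$, where $k=\sum_i(|S_i|-1)\le n(m-1)$. Let $x(\xi)$ give the remaining mass of player $i$ to $a_i^0$ and zero mass outside $S_i$. The system of the triple is

$$\nabla P(\xi)=c^S,\qquad\text{where}\quad P(\xi)=\sum_{j\in T}f_j^y(x(\xi))^2,\quad c^S_{i,a}=c_{i,a}-c_{i,a_i^0}. \tag{4}$$

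Its degree is at most $2r-1$. If $k=0$, its only solution is the empty vector, and we take the determinant below to be $1$.

**Theorem 2.** *Suppose $\tau\le\mathrm{OPT}$. With probability at least $5/8$ over $c$, some triple has a solution $\xi$ of Eq.(4) such that $x(\xi)\in X$, $f_j(x(\xi))\le\varepsilon/4$ for all $j$, and $|\det\nabla^2P(\xi)|\ge2^{-\kappa}$.*

### 3.3 Listing Roots at Polynomial Cost per Path

Let $F:\mathbb C^k\to\mathbb C^k$ be a polynomial map of degree less than $d$. To solve $F(z)=c$, we use a homotopy of a classical form [10]:

$$H(z,t)=z^d-v+t\Lambda\,(F(z)-c),\qquad t\in[0,1]. \tag{5}$$

Here $z^d=(z_1^d,\dots,z_k^d)$ and $\Lambda$ is large. The entries of $v$ are independent and uniform on the complex square with real part in $[1,2]$ and imaginary part in $[0,1]$. The $d^k$ roots at $t=0$ are known, and we follow each to $t=1$.

The paths may be exponentially ill-conditioned, so a step size based on the condition number would be too small. Algorithm 1 instead extrapolates with polynomials of high degree. Its step is then a constant fraction of the path's radius of convergence, capped at one. Poor conditioning increases the degree and precision only logarithmically. Moreover, all $d^k$ paths together have only $O(kd\cdot d^k)$ singularities, so an average path needs polynomially many steps. The parameters $\Lambda,\rho_0,K$ and the test in Line 5 are specified in Appendix A.3.

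---
**Algorithm 1** List roots

1. Draw $v$. For each root of $z^d=v$, perform Lines 2–7.
2. Set $t\leftarrow0$.
3. While $t<1-\rho_0$, perform Lines 4–6.
4. Compute the path at $K+1$ nearby parameters $t+s$ by Newton's method, and interpolate by a polynomial $Q(s)$.
5. Find the largest $h\in\{1,\frac12,\frac14,\dots\}$ for which the coefficients of $H(Q(s),t+s)$ certify a small residual on $[0,h]$.
6. Advance $t$ by $\min\{h,1-t\}$, and use $Q$ to obtain the new point.
7. Refine the point by Newton's method at $t=1$, and print it.
---

**Theorem 3.** *Let $F$ have rational coefficients and degree less than $d$, where $d\ge2$, and be given as lists of monomials. Let the digits of $c\in[-1,1]^k$ be available on request. Let $\kappa\ge1$ be an integer, and let $L$ be $k+d+\kappa$ plus the bit length of $F$. Algorithm 1 can be run in time $d^k\,\mathrm{poly}(L)$ and space $\mathrm{poly}(L)$. With probability at least $1-2^{-\kappa}$, every $\xi\in[0,1]^k$ with $F(\xi)=c$ and $|\det F'(\xi)|\ge2^{-\kappa}$ is within $2^{-\kappa}$ of a printed point.*

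### 3.4 Complexity

Algorithm 2 combines the three components. To **round** a printed point $z$, form $x(\mathrm{Re}\,z)$, replace negative entries by zero, and rescale each player's vector to sum to one.

---
**Algorithm 2** STH

1. **Input:** a game $G$, an objective $g$, and $\varepsilon=2^{-b}$.
2. Test $\tau=0$, and then make $b+1$ bisection tests on $[0,1]$. Each test repeats Lines 3–5 $\lceil\log(3b+6)\rceil$ times.
3. Draw a tilt $c$.
4. For every triple, run Algorithm 1 on Eq.(4) with $d=2r$.
5. Round each printed point to $x\in X$. If $f_j(x)\le\varepsilon/2$ for all $j$, accept $\tau$ and keep $x$ as its witness.
6. **Output:** the witness of the largest accepted $\tau$, or failure if there is none.
---

**Theorem 4.** *For every game and objective, STH returns a rational $\varepsilon$-optimal NE with probability at least $2/3$. It uses space $\mathrm{poly}(|G|,\log(1/\varepsilon))$ and time*

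$$(8r)^{n(m-1)}\,\mathrm{poly}(|G|,\log(1/\varepsilon)),\qquad r=\min\{n,\ O(\log(nm/\varepsilon))\}.$$

The same bound holds for maximizing the minimum utility. Replace $\tau-g(x)$ in Eq.(1) by the $n$ functions $\tau-u_i(x)$, which multiplies the number of triples by less than $2^n$.

## 4 A Matching Lower Bound

A matching lower bound must store about $\log r$ bits in each free probability and read them with multilinear functions. Reading a number through many copies of it would waste players. We instead let a group of players store a partition, in which each player's share is determined by the others' shares.

A **group** has $s$ players and $\ell=s(m-1)$ **nodes** $1,\dots,\ell$. The mixed strategy of player $j$ is identified affinely with a monic polynomial $p_j(Z)$ of degree $m-1$. Let $R(Z)=\prod_{t=1}^{\ell}(Z-t)$. For a node $t$ and a player $j$, define

$$E_t=\prod_{j'}p_{j'}(t),\qquad I_{t,j}=\frac{p_j'(t)\prod_{j'\ne j}p_{j'}(t)}{R'(t)}, \tag{6}$$

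where the products range over the group. Both functions are multilinear in the strategies. All $E_t$ vanish exactly when the roots of the $p_j$ partition the nodes. In that case, say that $j$ **owns** the roots of $p_j$. Then $I_{t,j}$ is $1$ if $j$ owns $t$ and $0$ otherwise. Thus each node stores the name of its owner, which is about $\log s$ bits.

**Example 2.** *Let $m=2$, $s=3$, and $p_j(Z)=Z-z_j$. The equations $E_1=E_2=E_3=0$ say that $(z_1,z_2,z_3)$ is a permutation of $(1,2,3)$. On these six solutions, $I_{1,1}=(1-z_2)(1-z_3)/2$ is the indicator of $z_1=1$.*

We use the equilibrium conditions to measure the $E_t$, and the objective to count violated clauses.

**Theorem 5.** *For all $k,\Delta\ge1$ there is an integer $C$ with the following property. Let $n,m,s,h$ be positive integers with $m\ge2$, $2^h<s$, and $B=\lfloor(n-1)/s\rfloor>hk\Delta$. Put $\varepsilon_0=n^{-2}(sm)^{-Csm}$. Every $(k,\Delta)$-formula with at most*

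$$h\,(B-hk\Delta)\,(s-2^h)\,(m-1) \tag{7}$$

*variables yields at most $4^n$ games with $n$ players and $m$ actions, each constructible in time $\mathrm{poly}(m^n)$, such that:*

1. *if the formula is satisfiable, some game has an NE with $g(x)=1/2$;*
2. *otherwise, every $\varepsilon_0$-NE of every game has $g(x)\le1/2-3\varepsilon_0$.*

*The objective can be either the average payoff $\frac1n\sum_iu_i$ or the payoff $u_n$.*

Call $b:\mathbb N\to\mathbb N$ a **regular schedule** if it is computable in time $\mathrm{poly}(n)$ and, for all large $n$,

$$3\log n\le b(n)\le\mathrm{poly}(n),\qquad b(n)\le b(n+1)\le2b(n).$$

**Theorem 6.** *Assume randomized SETH, fix $\delta\in(0,1)$, and take either objective of Theorem 5.*

1. *For every fixed $m\ge2$ and regular schedule $b$, no randomized algorithm finds a $2^{-b(n)}$-optimal NE in time $\min\{n,b(n)\}^{(1-\delta)n(m-1)}\mathrm{poly}(|G|)$.*
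2. *For every sufficiently large fixed $n$, no randomized algorithm finds an $\varepsilon$-optimal NE, for all $m$ and $\varepsilon$, in time $n^{(1-\delta)n(m-1)}\mathrm{poly}(|G|,\log(1/\varepsilon))$.*

For fixed $m$ and a regular schedule, $r=O(\min\{n,b(n)\})$, and this minimum tends to infinity. Theorems 4 and 6 therefore give the following.

**Corollary 1.** *Fix $m\ge2$ and a regular schedule $b$, and let $\varepsilon=2^{-b(n)}$. An $\varepsilon$-optimal NE can be found in randomized time*

$$\min\{n,\log(1/\varepsilon)\}^{(1+o(1))\,n(m-1)}\,\mathrm{poly}(|G|).$$

*Under randomized SETH, the factor $1+o(1)$ cannot be replaced by a constant below $1$.*

Table 1: The complexity for fixed $m$, up to factors polynomial in $|G|$. Lower bounds assume randomized SETH.

| Accuracy $\varepsilon$ | Time |
|---|---|
| $n^{-3}$ | $(\log n)^{(1\pm o(1))n(m-1)}$ |
| $2^{-\sqrt n}$ | $n^{(1/2\pm o(1))n(m-1)}$ |
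| $2^{-n}$ or $2^{-n^2}$ | $n^{(1\pm o(1))n(m-1)}$ |

## 5 Related Work

The problem and the use of correlation plans for subsets of players come from [26]. That work reduces the number of plans in an exact program, which must still contain plans for $n-1$ players. We reduce the number of players in a plan, at the price of a controlled error.

Decision procedures over the reals [23] were applied to games by Lipton and Markakis [18]. They give polynomial dependence on $\log(1/\varepsilon)$ without determining the exponent. Explicit bounds for symbolic solving and optimization, under regularity assumptions, are quadratic or cubic in a Bézout-type degree [24, 2]. Those methods return exact algebraic descriptions. STH returns numerical solutions, needs no regularity, and is linear in the Bézout number of the systems it solves.

Sampling arguments [19, 1] lead to a search over about $(\log(nm/\varepsilon)/\varepsilon^2)^{n(m-1)}$ profiles. The exclusion method [4] also has a base polynomial in $1/\varepsilon$. Theorem 1 borrows the idea of sampling from a profile, but uses only nine samples and obtains its accuracy from the order of the expansion. The tilt adapts the isolation idea of [21, 3]. Lower bounds matching the sampling approach are known for two players and many actions [5, 12], which is a different regime from ours. The product equations in Section 4 are inspired by McKelvey and McLennan's games with many equilibria [20].

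Homotopies that follow all complex roots are classical [10] and have been used to compute all equilibria [14]. High-order predictors, step control by nearby singularities, and certified steps appear in [25, 13]. The closest analysis to Theorem 3 that we know is by Kim, Martens, and Sutherland [17], who average the cost of path lifting over critical values for one univariate polynomial. For systems, the smoothed bounds of [6] are polynomial in the inverse size of the perturbation. Our perturbations are exponentially small, so we prove the bound we need in full.

## 6 Limitations

STH is randomized, and its output need not be close to an exact NE; this distinction is intrinsic to multiplayer games [9]. The reductions also apply to deciding exactly whether $\mathrm{OPT}\ge1/2$, but we have no matching algorithm for that exact problem. The bounds are not shown to be tight for a small fixed number of players or for $\varepsilon>n^{-3}$. The lower bounds say nothing about finding an arbitrary NE. Finally, the polynomial factors are large, and we make no claim that STH is faster than CRM in practice.

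## 7 Conclusion

Correlation plans of $\min\{n,O(\log(nm/\varepsilon))\}$ players suffice for computing an $\varepsilon$-optimal NE, and the resulting systems can be solved at polynomial cost per homotopy path. For a fixed number of actions and a regular accuracy schedule, this gives the optimal exponent under randomized SETH.

# Appendix

## A Proofs

Auxiliary symbols are local to each proof. We twice use the following consequence of the area formula: if $\phi$ is a smooth map between real spaces of equal dimension and $Z$ is measurable, then $\mathrm{vol}\,\phi(Z)\le\int_Z|\det\phi'|$.

### A.1 Proof of Theorem 1

Independently for each player, let $y_i$ be the empirical distribution of nine independent samples from $x_i^*$. For $|\zeta|=2$, put

$$\bar y_i(\zeta)=x_i^*+(1-\zeta)(y_i-x_i^*).$$

Since $|1-\zeta|\le3$, its Hermitian second-moment matrix satisfies

$$\mathbb E\big[\bar y_i\bar y_i^{\dagger}\big]=x_i^*x_i^{*\top}+\frac{|1-\zeta|^2}{9}\big(\mathrm{diag}(x_i^*)-x_i^*x_i^{*\top}\big)\preceq\mathrm{diag}(x_i^*).$$

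Tensor products preserve this order on positive semidefinite matrices. By independence, every table $f$ with entries in $[-1,1]$ therefore satisfies

$$\mathbb E|f(\bar y(\zeta))|^2\le\sum_a f(a)^2\prod_i x_i^*(a_i)\le1. \tag{8}$$

The same holds after the actions of some players are fixed.

Now let $\|x-x^*\|\le1/(2nm)$, and write $\phi(\zeta)=f(y+\zeta(x-y))=\sum_l\phi_l\zeta^l$. Then $f(x)=\sum_l\phi_l$ and $f^y(x)=\sum_{l\le r}\phi_l$. By Cauchy's formula, $|f(x)-f^y(x)|$ is at most $2^{-r}$ times the average of $|\phi|$ on $|\zeta|=2$.

We have $y+\zeta(x-y)=\bar y(\zeta)+\zeta(x-x^*)$. Expanding by multilinearity gives

$$|\phi(\zeta)|\le\sum_{N'\subseteq N}\ \sum_{a_{N'}}(nm)^{-|N'|}\,\big|f\big(a_{N'},(\bar y_i(\zeta))_{i\notin N'}\big)\big|.$$

The right side does not depend on $x$. By Eq.(8), its expectation is at most $\sum_{N'}n^{-|N'|}=(1+1/n)^n<3$. Hence

$$\mathbb E\sum_{j=1}^q\sup_x|f_j(x)-f_j^y(x)|\le3q\,2^{-r},$$

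where the supremum is over the stated neighborhood. Some center attains this bound. ∎

### A.2 Proof of Theorem 2

Let $\Phi(x)=\sum_j\max\{f_j(x),0\}^2$, so that $\Psi(x)=\Phi(x)-c\cdot x$. Call $x\in X$ a *near-minimizer* if $\Psi(x)\le\min_X\Psi+\gamma$.

Since $\tau\le\mathrm{OPT}$, we have $\min_X\Psi\le0$. Every near-minimizer thus has $\Phi(x)\le\gamma+n\eta\le\varepsilon^2/16$, and so $f_j(x)\le\varepsilon/4$ for all $j$.

**Near-minimizers are close together.** Let $h(c)=\max_{x\in X}(c\cdot x-\Phi(x))$. In each coordinate of $c$, this function is convex, nondecreasing, and 1-Lipschitz. Put $s=\eta/(32(nm)^2)$ and, for each coordinate $l$,

$$W_l=h(c+se_l)+h(c-se_l)-2h(c)\ge0.$$

Fix the other coordinates and let $\phi(c_l)=h(c+se_l)-h(c)\in[0,s]$. Then $W_l=\phi(c_l)-\phi(c_l-s)$, so

$$\int_0^\eta W_l\,dc_l=\int_{\eta-s}^{\eta}\phi-\int_{-s}^0\phi\le s^2.$$

By Markov's inequality, $\sum_lW_l\le4nms^2/\eta$ with probability at least $3/4$. Assume this event.

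For near-minimizers $x$ and $x'$,

$$h(c+se_l)\ge h(c)-\gamma+sx_l,\qquad h(c-se_l)\ge h(c)-\gamma-sx_l'.$$

Adding gives $s(x_l-x'_l)\le W_l+2\gamma$. By symmetry,

$$\|x-x'\|\le\frac{4nms}{\eta}+\frac{2\gamma}{s}=\frac1{4nm}. \tag{9}$$

**A local minimizer survives the expansion.** Let $x^*$ minimize $\Psi$ on $X$, and let $U=\{x\in X:\|x-x^*\|\le1/(2nm)\}$. Take $y$ from Theorem 1, and define $\Psi^y$ by replacing each $f_j$ in $\Psi$ with $f_j^y$.

If $r=n$, then $\Psi^y=\Psi$. Otherwise, $|f_j|\le1$ and $|f_j-f_j^y|\le3q2^{-r}\le1$ on $U$, so

$$|\Psi^y-\Psi|\le9q^22^{-r}\le\gamma/2\quad\text{on }U.$$

In both cases, a minimizer $\tilde x$ of $\Psi^y$ on $U$ is a near-minimizer of $\Psi$. By Eq.(9), it lies within $1/(4nm)$ of $x^*$. It is therefore a local minimizer of $\Psi^y$ on $X$.

Let $S$ be its supports, let $T=\{j:f_j^y(\tilde x)>0\}$, and write $\tilde x=x(\xi)$. The function $\Psi^y$ is continuously differentiable, and $\tilde x$ is in the relative interior of its face. Its gradient along that face vanishes, which is Eq.(4).

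**The solution is well-conditioned.** For a fixed triple with $k\ge1$, the image under $\nabla P$ of

$$\{\xi\in[0,1]^k:|\det\nabla^2P(\xi)|<2^{-\kappa}\}$$

has volume at most $2^{-\kappa}$. The polynomial $P$ does not depend on $c$, and $c^S$ has density at most $\eta^{-nm}$. There are at most $m^{9n}2^{nm+q}$ triples. By Eq.(3), the probability that $c^S$ lies in this image for some triple is at most $1/8$. The total failure probability is at most $1/4+1/8$. ∎

### A.3 Proof of Theorem 3

Put $D=d^k$ and $k'=k(d-1)$. The constants $M_0,\Lambda,M,\delta^{-1}$ below are powers of two of size $2^{\mathrm{poly}(L)}$, computable from $L$.

**Step 1: The endpoints approximate the desired roots.** Let $\xi$ be as in the theorem. By Cramer's rule, we can choose $M_0\ge1$, independently of $\xi$, to bound $\|F'(\xi)^{-1}\|$. Let it also bound, on $\|z\|\le2$, the Lipschitz constant of $F'$ and the norms of $z^d-v$ and its derivative. Put

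$$\sigma_0=2^{-\kappa}/(4M_0^2),\qquad\Lambda=2M_0^2/\sigma_0.$$

On the ball of radius $\sigma_0$ around $\xi$, the map $z\mapsto z-F'(\xi)^{-1}H(z,1)/\Lambda$ has derivative of norm at most $M_0^2\sigma_0+M_0^2/\Lambda\le1/2$. It moves $\xi$ by at most $\sigma_0/2$. By the contraction principle, $H(\cdot,1)$ has a root within $\sigma_0\le2^{-\kappa}/4$ of $\xi$. It suffices to approximate all roots of $H(\cdot,1)$ within $2^{-\kappa}/2$.

**Step 2: The number and size of the roots.** Write $f=\Lambda(F-c)$. Let $\Lambda_1=2^{\mathrm{poly}(L)}$ bound the sum of the absolute coefficients of each component of $f$. Since $\deg f<d$ and $\|v\|<3$, the equation of a largest coordinate shows that, for all $t\in\mathbb C$,

$$H(z,t)=0\quad\Longrightarrow\quad\|z\|\le3+|t|\Lambda_1. \tag{10}$$

Put $R=3+2\Lambda_1$ and $J=\det H_z$, where $H_z$ is the Jacobian in $z$. Choose $M\ge R$ with the following properties on $\|z\|\le R+1$, $|t|\le2$. It bounds $\|f\|$ and the norm of the adjugate of $H_z$. Also, $H$, $H_z$, and $J$ are $M$-Lipschitz for the distance $\|z-z'\|+|t-t'|$.

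In a graded monomial order, the leading monomials $z_j^d$ of the equations are pairwise coprime. The equations thus form a Gröbner basis for every $t$. The quotient algebra has the basis $z^\alpha$, $\alpha\in\{0,\dots,d-1\}^k$. Reducing by $z_j^d=v_j-tf_j(z)$ shows that its multiplication matrices are polynomial in $t$.

We use three standard facts about such algebras [8, Chapters 2 and 4]. There are $D$ roots counted with multiplicity. A root has multiplicity one exactly when $J\ne0$ there. The trace of multiplication by a polynomial is the sum of its values at the roots, with multiplicity.

**Step 3: The paths stay nonsingular.** Let $\delta<1/2$, and call $t\in[0,1]$ *bad* if $|J|\le2\delta$ at some root of $H(\cdot,t)$.

For fixed $t$, the top-degree part of $J$ is $d^k\prod_jz_j^{d-1}$. Use the volume-preserving coordinates $z=(s,s+z_2',\dots,s+z_k')$. As a polynomial in $s$, $J$ has degree $k'$ and leading coefficient $d^k$. Hence $\{s:|J|\le2\delta\}$ is covered by $k'$ discs of radius $(2\delta)^{1/k'}$. It follows that

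$$\mathrm{vol}\{z:\|z\|\le R,\ |J(z,t)|\le2\delta\}\le\omega:=k'(4\pi R^2)^k(2\delta)^{2/k'}.$$

The map $z\mapsto z^d+tf(z)$ has real Jacobian determinant $|J|^2$, and $v$ has density at most one. Each $t$ is therefore bad with probability at most $4\delta^2\omega$. By Fubini's theorem, this also bounds the expected measure of the bad parameters.

At $t=0$ there are $D$ distinct roots, all with $|J|\ge1$. Continue them along $z'=-H_z^{-1}f(z)$. While $|J|\ge\delta$, a path has speed at most $M^2/\delta$, so $J$ changes at rate at most $2M^3/\delta$. If a path reaches $|J|=\delta$ by time $1$, it first spends time at least $\delta^2/(2M^3)$ at bad parameters. By Markov's inequality, the probability that any path does so is at most $8M^3\omega$. We choose $\delta=2^{-\mathrm{poly}(L)}$ to make this at most $2^{-\kappa}$.

Assume from now on that no path reaches $|J|=\delta$. The paths $z_1(t),\dots,z_D(t)$ then exist on $[0,1]$. They remain distinct by local uniqueness, so they account for all roots.

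**Step 4: Local estimates.** Put

$$M_1=M/\delta,\qquad\sigma=1/(16M_1^2),\qquad\rho_0=\sigma^2.$$

Along any path $z(t)$, we have $\|H_z^{-1}\|\le M_1$ and $\|z'\|\le M_1^2$. Thus the path moves by at most $\sigma/16$ in time $\rho_0$.

The Lipschitz bound on $H_z$ gives

$$\|w-z(t)\|\le\sigma\quad\Longrightarrow\quad\|w-z(t)\|\le2M_1\|H(w,t)\|. \tag{11}$$

At such a point $w$, we also have $\|H_z(w,t)^{-1}\|\le2M_1$. A Newton step multiplies the distance to $z(t)$ by at most $2M_1M\sigma\le1/8$. Newton's method with rounding therefore computes $p$ digits of $z(t)$ from $w$ in time $\mathrm{poly}(L,p)$, for dyadic $t$ of polynomial length.

For complex $|s|\le\rho_0$, consider $w\mapsto w-H_z(z(t),t)^{-1}H(w,t+s)$ on the ball of radius $\sigma$ around $z(t)$. Its derivative has norm at most $1/8$, and it moves the center by at most $\sigma/16$. Its iterates converge uniformly, so its fixed point is holomorphic in $s$.

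Let $\rho_j(t)$ be the smaller of $1$ and the radius of convergence of $z_j$ at $t$. We have shown that $\rho_j(t)\ge\rho_0$. Re-expanding the power series shows that $\rho_j$ is 1-Lipschitz.

**Step 5: Singularities are few on average.** We claim that

$$\sum_{j=1}^D\int_0^1\frac{dt}{\rho_j(t)}\le D+4k'D\big(1+\ln(1/\rho_0)\big). \tag{12}$$

Let $\mathcal B(t)$ be the $D\times D$ matrix whose $(\alpha,\alpha')$ entry is the trace of multiplication by $z^{\alpha+\alpha'}$. By Step 2, its entries are polynomials in $t$. Moreover, $\mathcal B=\mathcal V^\top\mathcal V$, where the rows of $\mathcal V$ are the vectors $(z^\alpha)_\alpha$ at the roots, repeated with multiplicity.

Let $\Gamma=\det\mathcal B$. At $t=0$, $\mathcal V$ is a tensor product of invertible Vandermonde matrices, so $\Gamma(0)\ne0$. Eq.(10) gives $|\Gamma(t)|=O(|t|^{2\sum_\alpha|\alpha|})$ as $|t|\to\infty$. Hence

$$\deg\Gamma\le2\sum_\alpha|\alpha|=k'D.$$

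Suppose $H(\cdot,\beta)$ has $\nu$ distinct roots, of which $\nu_1$ are simple. Then $\mathcal B(\beta)$ has rank at most $\nu$, so $\Gamma$ vanishes at $\beta$ to order at least $D-\nu$. Since $D\ge\nu_1+2(\nu-\nu_1)$,

$$D-\nu_1\le2(D-\nu)\le2\,\mathrm{ord}_\beta\Gamma. \tag{13}$$

Fix $t\in[0,1]$. If $\rho_j(t)<1$, the power series of $z_j$ at $t$ has a singular point $\beta$ on its circle of convergence. Assign $j$ to one such $\beta$.

The indices assigned to $\beta$ give distinct holomorphic solutions of $H=0$ on the open disc $U$ with center $t$ and radius $|t-\beta|$. The simple roots at $\beta$ give $\nu_1$ distinct holomorphic solutions on a small disc $U'$ around $\beta$. No solution of the first kind coincides on the connected set $U\cap U'$ with one of the second kind, since it would then extend across $\beta$. At some point of $U\cap U'$, all these solutions therefore have different values. So at most $D-\nu_1$ indices are assigned to $\beta$.

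By Eq.(13),

$$\sum_j\frac1{\rho_j(t)}\le D+\sum_\beta\frac{2\,\mathrm{ord}_\beta\Gamma}{\max\{|t-\beta|,\rho_0\}}.$$

For every $\beta$, we have $\int_0^1dt/\max\{|t-\beta|,\rho_0\}\le2+2\ln(1/\rho_0)$. This proves Eq.(12).

**Step 6: One iteration.** Put $\theta=\sigma/(8M_1)$. Choose a power of two $K=\mathrm{poly}(L)$ with $2M^22^{-K}\le\theta/8$. Let $\widehat H$ be $H$ with $v$ and $c$ rounded so that $\|\widehat H-H\|\le\theta/8$ for all $z$ and $|t|\le2$.

Suppose $t<1-\rho_0$ and we hold a point within $\sigma/2$ of $z_j(t)$. Write $\rho=\rho_j(t)$, and take the interpolation points $s_l=l\rho_0/(8K)$ for $l=0,\dots,K$. By Step 4, Newton's method computes each $z_j(t+s_l)$ from the point we hold.

The Lagrange basis polynomials are bounded by $(16K/\rho_0)^K$ on $|s|\le1$. Polynomially many digits thus give a rational interpolant $Q$ within $2^{-K}$ of the exact interpolant $Q_0$ on that disc.

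On $|s|<\rho$, the function $z_j(t+s)$ is holomorphic and solves $H=0$, so it is bounded by $R$. Hermite's remainder formula states that

$$z_j(t+s)-Q_0(s)=\frac1{2\pi\mathrm i}\oint\frac{z_j(t+\zeta)}{\zeta-s}\prod_{l=0}^K\frac{s-s_l}{\zeta-s_l}\,d\zeta.$$

Let the radius of the contour tend to $\rho$. For $|s|\le\rho/8$, the remainder is at most $\frac87R(2/7)^{K+1}$. On this disc we obtain

$$\|Q(s)-z_j(t+s)\|\le2M2^{-K},\qquad\|\widehat H(Q(s),t+s)\|\le\theta/4. \tag{14}$$

Compute the polynomial $\widehat H(Q(s),t+s)=\sum_le_ls^l$ exactly. Its degree is at most $dK+1$. Let $\|e\|_*=\max_i(|\mathrm{Re}\,e_i|+|\mathrm{Im}\,e_i|)$. The test in Line 5 of Algorithm 1 is

$$\sum_l\|e_l\|_*\,h^l\le\theta. \tag{15}$$

*The step is long.* Cauchy's estimates and Eq.(14) give $\|e_l\|\le(\theta/4)(8/\rho)^l$. Every $h\le\rho/16$ therefore passes the test, and the selected step has $h\ge\rho/32$.

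*The step stays on the path.* Eq.(15) gives $\|H(Q(s),t+s)\|\le2\theta$ for $0\le s\le\min\{h,1-t\}$. By Eq.(11), whenever $\|Q(s)-z_j(t+s)\|\le\sigma$, this distance is in fact at most $4M_1\theta=\sigma/2$. The premise holds at $s=0$. By continuity, the distance stays at most $\sigma/2$ throughout the step.

When the loop ends, $t\ge1-\rho_0$. The current point is then within $\sigma$ of $z_j(1)$, and Newton's method gives the required accuracy.

**Step 7: Total cost.** Each parameter $t$ is dyadic with $O(\log(1/\rho_0))$ digits, and the interpolation data are rounded anew in each iteration. An iteration thus takes time and space $\mathrm{poly}(L)$. So does approximating a starting root.

Every iteration except possibly the last covers $[t,t+\rho_j(t)/32]$. On this interval $\rho_j\le2\rho_j(t)$, so it contributes at least $1/64$ to $\int dt/\rho_j$. By Eq.(12), the total number of iterations is $D\,\mathrm{poly}(L)$. The paths are processed one at a time. We stop the algorithm if it exceeds these time or space bounds or meets a singular matrix, which can happen only on the exceptional event of Step 3. ∎

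### A.4 Proof of Theorem 4

Suppose $\tau\le\mathrm{OPT}$. By Theorems 2 and 3, with probability at least $5/8-2^{-\kappa}\ge1/2$, one repetition prints a point within $2^{-\kappa}$ of a vector $\xi$ as in Theorem 2.

Consider the rounding of this point. Before clipping, each player's vector is within $\ell_1$ distance $2m2^{-\kappa}$ of $x_i(\xi)$. Clipping does not increase that distance, and rescaling at most doubles it. For profiles in $X$, we have $|f_j(x)-f_j(x')|\le\sum_i\|x_i-x_i'\|_1$. The rounded profile therefore satisfies

$$f_j(x)\le\varepsilon/4+4nm2^{-\kappa}\le\varepsilon/2,$$

and $\tau$ is accepted.

After the repetitions in Line 2, with probability at least $2/3$, none of the $b+2$ tests rejects a target $\tau\le\mathrm{OPT}$. On this event, the upper end of the bisection interval is always at least $\mathrm{OPT}$, and the lower end is an accepted target. The final interval has length $\varepsilon/2$. The output thus has regrets at most $\varepsilon/2$ and objective value at least $\mathrm{OPT}-\varepsilon$.

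Each polynomial $P$ has at most $m^{2n}$ monomials and can be written in time $\mathrm{poly}(|G|,b)$. The total time is at most

$$m^{9n}\,2^{2nm+1}\,(2r)^{n(m-1)}\,\mathrm{poly}(|G|,b)=(8r)^{n(m-1)}\,\mathrm{poly}(|G|,b).$$

Triples and printed points are handled one at a time, so the space is polynomial. The bound on $r$ follows from Eq.(3). ∎

### A.5 Proof of Theorem 5

Call a number *moderate* if its absolute value is at most $(sm)^{O(sm)}$, where the constant depends only on $k$ and $\Delta$.

**Groups.** Divide the first $Bs$ players into $B\ge2$ groups, arranged in a cycle. Each group has its own nodes $1,\dots,\ell$. Let the actions be $0,\dots,m-1$, put $C_0=(\ell+1)^{m-1}$, and define

$$\pi_0(Z)=Z^{m-1}-C_0\sum_{l=0}^{m-2}Z^l,\qquad\pi_a(Z)=\pi_0(Z)+2(m-1)C_0Z^{a-1}\quad(1\le a<m).$$

Player $j$ represents $p_j=\sum_ax_j(a)\pi_a$. Every monic polynomial of degree $m-1$ with coefficients in $[-C_0,C_0]$ arises from a mixed strategy. This includes every such polynomial whose roots are nodes.

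The functions in Eq.(6) are extensions of tables with moderate entries, since $|R'(t)|\ge1$. An *ownership* of a group is a partition of its nodes that gives $m-1$ nodes to each player.

**Placing the variables.** Split the Boolean variables into at most $(B-hk\Delta)(s-2^h)(m-1)$ blocks of size at most $h$. A block shares a clause with at most $hk\Delta$ other blocks.

Place the blocks in groups one at a time. Allow at most $(s-2^h)(m-1)$ blocks per group, and keep blocks that share a clause in different groups. This is always possible: fewer than $B-hk\Delta$ groups are full, and at most $hk\Delta$ are excluded by conflicts. Give each block its own node in its group.

**Labels.** Give every group player a label in $\{0,1\}^h$, in nondecreasing order within each group. There are at most $\binom{s+2^h-1}{s}^B\le4^n$ labelings, and we build one game for each. Ownerships of all groups define a truth assignment: each block takes the label of the owner of its node, ignoring surplus bits.

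For a clause and a block that it meets, consider the sum $\sum_jI_{t,j}$. Here $t$ is the block's node, and $j$ ranges over the players of its group whose labels falsify all the clause's literals in that block. Multiply these sums over the blocks that the clause meets. The product is multilinear, because these blocks lie in different groups.

Let $\mathrm{viol}(x)$ be the sum of these products over all clauses. At a profile that represents ownerships, it is the number of clauses violated by their assignment.

**An error bound.** For a group and any $x\in X$, let $e=\max_t|E_t(x)|$. We claim that some ownership satisfies

$$\big|I_{t,j}(x)-\mathbf 1[j\text{ owns }t]\big|\le W_0\,e\qquad\text{for all }t,j, \tag{16}$$

where $W_0$ is moderate. If $e=0$, this was shown in Section 4. If $e>1/(8\ell)$, any ownership works, because $I_{t,j}$ is moderate.

Otherwise, note that $\prod_jp_j-R$ has degree less than $\ell$. Lagrange interpolation gives

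$$\frac{\prod_jp_j(Z)}{R(Z)}-1=\sum_{t=1}^{\ell}\frac{E_t}{R'(t)(Z-t)}.$$

On the circle of radius $2\ell e\le1/4$ around any node, the right side has modulus at most $1/2$. By Rouché's theorem, $\prod_jp_j$ has exactly one root inside each of these circles. The roots of the individual $p_j$ thus define an ownership.

The numerator of $I_{t,j}$ is a sum of $m-1$ products. Each product has $\ell-1$ factors $t-z$, where $z$ is a root, and each factor has modulus at most $\ell$. Moving every root to its node changes the numerator by at most $2m\ell^{\ell+2}e$. This proves Eq.(16).

Suppose the formula is unsatisfiable. The ownerships from Eq.(16) then violate at least one clause. Each clause term is a product of at most $k$ moderate sums, and each group meets at most $\ell h\Delta$ clauses. Hence there is a moderate integer $W\ge1$, computable from $s,m,k,\Delta$, such that

$$\mathrm{viol}(x)\ge1-W\sum_{\text{groups}}\max_t|E_t(x)|\qquad\text{for all }x\in X. \tag{17}$$

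We use this same $W$ in the construction for every formula.

**Payoffs.** Distribute the nodes of each group among the players of the next group, $m-1$ per player. Suppose player $i$ receives $t_1,\dots,t_{m-1}$. Her action $a\ge1$ pays the function $E_{t_a}$ of the previous group, and her action $0$ pays $-\sum_{a\ge1}E_{t_a}$.

Let $\beta_i$ be her best-response payoff at $x$. Her $m$ action payoffs sum to zero, so $\beta_i\ge0$ and each has absolute value at most $(m-1)\beta_i$. Therefore

$$\sum_{\text{groups}}\max_t|E_t(x)|\le m\sum_{i\le Bs}\beta_i. \tag{18}$$

Define the table

$$w=-\mathrm{viol}-Wm\sum_{i\le Bs}u_i.$$

Players $Bs+1,\dots,n-1$ receive zero. If the objective is $u_n$, player $n$ receives $w$. If it is the average payoff, she receives $w-\sum_{i<n}u_i$. Her action affects no payoff.

All payoffs lie in $[-Y,Y]$, where $Y$ is $n$ times a moderate integer. Normalize them by $u\mapsto\frac12+u/(2Y)$. The objective becomes $\frac12+w/(2Y)$ or $\frac12+w/(2nY)$, respectively. All tables can be written in time $\mathrm{poly}(m^n)$. Choose $C$ so that $\varepsilon_0\le1/(8nmWY)$.

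**Satisfiable formulas.** Fix a satisfying assignment. In one group, let $n_z$ blocks have the value $z\in\{0,1\}^h$, padding short blocks with zeros. Their nodes can be owned by $\lceil n_z/(m-1)\rceil$ players labeled $z$. This uses at most $(s-2^h)+2^h=s$ players. Label the remaining players arbitrarily, complete the ownership with the unused nodes, and reorder the players by label.

Do this in every group. In the resulting game and profile, all $E_t$ and $\mathrm{viol}$ vanish. Every player is indifferent among her actions, so the profile is an NE with $g=1/2$.

**Unsatisfiable formulas.** At an $\varepsilon_0$-NE, the regrets before normalization are at most $2Y\varepsilon_0$. Eqs.(17) and (18) give

$$w(x)\le-1+Wm\sum_{i\le Bs}\big(\beta_i-u_i(x)\big)\le-1+2nmWY\varepsilon_0\le-\frac34.$$

For either objective, $g(x)\le\frac12-\frac3{8nY}\le\frac12-3\varepsilon_0$. ∎

### A.6 Proof of Theorem 6

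Choose $k,\Delta$ so that satisfiability of $(k,\Delta)$-formulas has no randomized algorithm with time $2^{(1-\delta/2)V}\mathrm{poly}(V)$.

Suppose we can compute $\varepsilon$-optimal NEs, with $\varepsilon\le\varepsilon_0$, in the games of Theorem 5. For a satisfiable formula, some game yields $g\ge1/2-\varepsilon_0$. For an unsatisfiable one, all games yield $g\le1/2-3\varepsilon_0$. Polynomially many digits of each output distinguish these cases. Running the algorithm $O(n)$ times per game and taking majorities decides the formula with bounded error.

For a large integer $\lambda\le n$, choose

$$s=\lfloor\lambda/\log^2\lambda\rfloor,\qquad h=\lfloor\log(s/\log s)\rfloor.$$

As $\lambda\to\infty$, we have $h\sim\log\lambda$, $2^h=o(s)$, $Bs\sim n$, and $hk\Delta=o(B)$. The capacity in Eq.(7) is therefore

$$(1-o(1))\,n(m-1)\log\lambda, \tag{19}$$

where the $o(1)$ does not depend on $m$.

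**Part 1.** Take $\lambda=\min\{n,b(n)\}$. For fixed $m$ and large $n$,

$$\log(1/\varepsilon_0)=2\log n+O(\lambda/\log\lambda)\le b(n),$$

so the accuracy $2^{-b(n)}$ suffices.

Given a formula with $V$ variables, choose the least sufficiently large $n$ whose capacity is at least $V$. By Eq.(19) and regularity, the ratio of consecutive capacities tends to one. Hence $n(m-1)\log\lambda=(1+o(1))V$, and in particular $n=o(V)$. The assumed algorithm would decide the formula in time

$$2^{O(n)}\lambda^{(1-\delta)n(m-1)}=2^{(1-\delta+o(1))V},$$

a contradiction.

**Part 2.** Take $\lambda=n$. For every sufficiently large fixed $n$, the capacity is $c_n(m-1)$ with $c_n\ge(1-\delta/2)\,n\log n$. Given $V$, take $m=1+\lceil V/c_n\rceil$, and let $\varepsilon$ be the largest power of two not exceeding $\varepsilon_0$. Both $|G|$ and $\log(1/\varepsilon)$ are polynomial in $V$, and the number of games is constant. The assumed algorithm would decide the formula in time

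$$2^{\frac{1-\delta}{1-\delta/2}V}\mathrm{poly}(V)\le2^{(1-\delta/2)V}\mathrm{poly}(V),$$

again a contradiction. ∎
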